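# Paying Attention to Outliers: When Learning in Exponential Families Survives Information Processing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian who must pay to update discards unsurprising signals, and so may fail to learn from experience. We characterize when learning survives a small updating cost. In our setting, signals are unbounded and come from a regular one-parameter natural exponential family, and the prior is conjugate. Payoffs are linear in the outcome, with an analytic value function of positive curvature. If signals are normal and the loss is quadratic, the long-run error is of the order of the square root of the cost. In every other case, for all true means outside a discrete set, the agent almost surely makes infinitely many errors whose size does not shrink with the cost. The dichotomy holds for myopic agents and, under growth conditions, in any Markov equilibrium of a forward-looking agent with any discount factor. Under quadratic loss, a myopic agent tracks the center of the signal distribution's tails, when that center exists, instead of its mean. Depending on the tails, she can be accurate, insensitive to the truth, or unboundedly extreme.

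## 1 Introduction

Economists often assume that experience leads to correct beliefs, and appeal to the consistency of Bayesian inference for support. In applications they also often assume normal signals and quadratic losses, and regard this as a convenience. We show that, in the textbook estimation problem with a small cost of updating, the first assumption depends on the second.

We use the framework of Kominers, Mu, and Peysakhovich (2019), henceforth KMP. An agent sees a signal and then either pays to internalize it or forgets it. With finitely many models and signals, KMP show that confident beliefs can become traps. They also construct information structures under which beliefs cycle or settle far from the truth. Their results do not say which environments permit learning, and they leave the policy of a forward-looking agent open.

We study an agent who estimates the mean of a regular one-parameter natural exponential family from a conjugate prior. Her payoff is linear in the outcome, and her value function is analytic with positive curvature. We take signals to be unbounded. This removes belief traps: whatever she believes, some signal is worth her attention.

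Our main result, Theorem 1, is a dichotomy. With normal signals and quadratic loss, her long-run error vanishes with the cost. *In no other environment of this class does it do so on more than a discrete set of true means.* The result needs no regularity of the tails, and covers discrete and continuous signals alike.

The reason is that an experienced agent updates only on outliers. Under quadratic loss she therefore estimates something like the midrange of her data instead of their average. Within an exponential family, we show that the two can agree across a range of parameters only if the family is normal.

The same mechanism tells us which bias to expect. Consider a myopic agent with quadratic loss and signal densities proportional to $e^{\theta s-|s|^p}$. If $p>2$, her estimate ends up near zero whatever the truth. If $1<p<2$ and $\theta\neq0$, it diverges. If she observes Poisson counts of accidents, her estimate of the accident rate tends to infinity.

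Under growth conditions on the value function and the signal variance, we also identify the policy of a forward-looking agent with a small cost, up to an error that vanishes with experience. The dichotomy holds for her at every discount factor. Finally, for a myopic agent facing the log-utility allocation problem of KMP, normality of the signals is by itself the dividing line.

### 1.1 Related Literature

KMP is the closest work, and we take the model of costly updating from it. We also build on two of its ideas. One is to bound the future value of a signal by the value of costless learning. The other is that equal moves of a belief in opposite directions can have unequal decision values. KMP's mislearning example is designed to defeat the agent, whereas we classify a whole family of environments.

Wilson (2014), Jehiel and Steiner (2020), and Leung (2020) study optimal selective processing under limits on memory or capacity. As in KMP, our agent draws no inference from having discarded signals in the past. Fudenberg, Lanzani, and Strack (2024) study agents who are unaware that their memory is selective. Here the selection is chosen, and it tightens without limit as confidence grows. In Nguyen (2026), revising an action is costly, but the posterior retains all of the data.

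Bohren and Hauser (2021) and Frick, Iijima, and Ishii (2020) ask whether learning is robust to slight misspecification. The latter find long-run beliefs that are independent of the truth, as we do in some cases. Our friction is a cost, and our criterion concerns the shapes of the signal distribution and the loss. Smith and Sørensen (2000) show that unbounded private beliefs restore social learning. Under costly updating, unbounded signals are far from sufficient.

Discarding observations with small prediction errors is also used in signal processing (Berberidis, Kekatos, and Giannakis (2016)). The statistical result closest to ours is Theorem 2 of Letac, Mattner, and Piccioni (2018): a natural exponential family whose members are all symmetric is normal. Our Lemma 3 needs only rough symmetry of the far tails, on any set of parameters with an accumulation point.

## 2 Baseline Setup

Signals $s_1,s_2,\dots$ are independent draws from $P_{\theta^*}$, where
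$$P_\theta(ds)=e^{\theta s-A(\theta)}\nu(ds).$$
We assume that $\Theta=\{\theta:\int e^{\theta s}\nu(ds)<\infty\}$ is nonempty and open, and that the support of $\nu$ is unbounded on at least one side. Let $M$ be the interior of the convex hull of the support. The mean $\mu(\theta)=A'(\theta)$ is then an increasing analytic bijection from $\Theta$ onto $M$, and the variance is $A''(\theta)>0$ (Barndorff-Nielsen (1978)). We write $\theta(\cdot)$ for the inverse of $\mu$, and $\mu^*=\mu(\theta^*)$ for the **true mean**.

A **belief** is a pair $x=(n,m)\in(0,\infty)\times M$. It stands for the conjugate density $p_x(\theta)\propto e^{n(m\theta-A(\theta))}$. This density is proper, and $E_x\mu(\theta)=m$ (Diaconis and Ylvisaker (1979, Theorems 1 and 2)). The prior is any such pair $(n_0,m_0)$. Given a signal $s$, Bayes' rule turns $x$ into
$$x'=(n+1,m'),\qquad m'=m+\frac{s-m}{n+1}.$$

In each period the agent sees a signal. She can **internalize** it, paying $c>0$ and replacing $x$ by $x'$. Or she can **discard** it, keeping $x$ and no record of the signal. We write $m_t$ for the mean she holds at the end of period $t$. If she internalized everything, $m_t$ would converge to $\mu^*$ almost surely.

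She then takes the action $z$ that is optimal for the belief she holds, and earns $z\omega-\psi(z)$. The outcome $\omega$ is an independent draw from $P_{\theta^*}$ and affects only her payoff. We assume that the **value function** $G(m)=\max_z\{zm-\psi(z)\}$ is real-analytic on $M$, with $G''>0$. Acting on $m$ when the mean is $\mu$ loses
$$D(\mu,m)=G(\mu)-G(m)-G'(m)(\mu-m).$$
The loss is **quadratic** if $G''$ is constant. For example, if $\omega$ is a price and $z$ is output, the loss is quadratic exactly when supply is linear.

The agent discounts at $\delta\in[0,1)$. *Whenever $\delta>0$, and only then, we impose the following growth conditions.*

**Assumption 1.** *There are constants with $0<\underline g\le G''\le\bar g$. For every $\kappa>0$ there is $K$ such that $A''\le K+\kappa\mu^2$ on $\Theta$.*

The second condition holds, for instance, for normal and Poisson signals.

## 3 The Updating Decision

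A forward-looking agent needs a **conjecture** about her future selves. For each belief $x$ that she might carry forward, a conjecture gives a plan for handling later signals. The plan may depend on those signals and on independent randomization.

Under the plan, let $m_t$ be her mean $t$ periods later, and let $I_t$ indicate an update in that period. In model $\theta$, the plan's gain over never updating again is
$$\Gamma_\theta(x)=E_\theta\sum_{t\ge1}\delta^t\big[D(\mu(\theta),m)-D(\mu(\theta),m_t)-cI_t\big].$$
While she is looking at $s$, the agent evaluates both of her options under the posterior $p_{x'}$.

**Definition 1.** *The **decision value** of $s$ at $x$ is*
$$DV(x,s)=\frac{D(m',m)}{1-\delta}+E_{x'}\big[\Gamma_\theta(x')-\Gamma_\theta(x)\big].$$
*A **rule** is a measurable function giving the probability of internalizing $s$ at $x$. It is **rational** if, for some conjecture with $E_x\Gamma_\theta(x)\ge0$ at every $x$, it internalizes when $DV>c$ and discards when $DV<c$.*

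The restriction on conjectures says only that she does not expect her future selves to do worse than never updating. The conjecture that they never update qualifies, so rational rules exist.

The restriction also holds in any Markov equilibrium among the selves, where the conjecture is the rule itself. There, the next self can always discard her signal, which on average secures $E_x\Gamma_\theta(x)$. Hence $E_x\Gamma_\theta(x)\ge\delta E_x\Gamma_\theta(x)$, and this quantity is finite by the moment bounds in the appendix. Our results thus cover every such equilibrium, although we neither need nor prove that one exists.

Let $\Delta_\pm(m)>0$ solve $D(m\pm\Delta_\pm(m),m)=(1-\delta)c$. On any compact subset of $M$, these functions exist and are continuous when $c$ is small. Under quadratic loss, both equal
$$\Delta=\sqrt{2(1-\delta)c/G''}.$$
Define the cutoffs
$$a=m-(n+1)\Delta_-(m),\qquad b=m+(n+1)\Delta_+(m).$$

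**Proposition 1.**

*(i) At every belief, a rational rule internalizes all signals with $|s|$ large enough.*

*(ii) For each compact interval $J\subset M$ there is $c_J>0$ with the following property. If $c<c_J$, there are $r_n\to0$ such that, for $m\in J$ and $n$ large, every rational rule internalizes $s$ if $s\le a-r_n$ or $s\ge b+r_n$, and discards $s$ if $a+r_n\le s\le b-r_n$.*

*(iii) Under quadratic loss, (ii) holds with $J=M$ if $\delta=0$, in which case $c_J=\infty$. It also holds with $J=M$ if $A''$ is bounded above and away from zero.*

Thus an experienced agent behaves like a myopic one with cost $(1-\delta)c$, whatever her conjecture. The proof, in the appendix, shows that she must expect future updates to be rare. The delicate step is to show that she still expects this after seeing an outlier.

### 3.1 Discussion

Take $\delta=0$ and quadratic loss. The agent ignores the interval $(a,b)$, and her estimate is its midpoint. Internalizing a signal $s\ge b$ raises $b$ by at least $2\Delta$. It also gives $m'\le s-n\Delta$, so the new upper cutoff is at most $s+2\Delta$. Internalizing a signal $s\le a$ never raises $b$. Therefore
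$$b_t\le\max\Big\{b_0,\ \max_{i\le t}s_i+2\Delta\Big\},\tag{1}$$
and symmetrically for $a_t$. The cutoffs chase the record high and the record low.

This also shows why we focus on unbounded signals. Suppose instead that the convex hull of the support were bounded and contained $[a_0,b_0]$. Each update widens the ignored interval by $2\Delta$, so by (1) updating would stop. It would stop only once the interval covered the support. The final estimate would then lie within $\Delta$ of the midpoint of the hull, whatever the truth.

## 4 Belief Dynamics

We call a subset of $M$ **discrete** if it has no accumulation point in $M$. Our main result is the following.

**Theorem 1.** *Consider the setup of Section 2, with Assumption 1 if $\delta>0$.*

*(a) Suppose that signals are normal and the loss is quadratic. There is $\bar c>0$, with $\bar c=\infty$ if $\delta=0$, such that for every $c<\bar c$, true mean, prior, and rational rule,*
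$$\frac{\Delta}{2}\le\limsup_{t\to\infty}|m_t-\mu^*|\le\Delta\qquad\text{almost surely.}$$

*(b) In every other case, for each $\mu^*$ outside a discrete set, there are $\varepsilon>0$ and $\bar c>0$ such that for every $c<\bar c$, prior, and rational rule,*
$$\limsup_{t\to\infty}|m_t-\mu^*|\ge\varepsilon\qquad\text{almost surely.}$$

The intuition for (b) is as follows. For the estimate to hover near $\mu^*$, upward and downward moves must both keep occurring. So the far tails of $P_{\theta^*}$ must be rough mirror images about $\mu^*$.

Suppose that this holds at two means a distance $h$ apart, with natural parameters $d$ apart. Composing the two reflections gives a translation by $2h$, under which the tail at $y$ is multiplied by about $e^{-2dy}$. This forces the tail to decay like that of a normal law with variance $h/d$. The ratio $h/d$ is therefore the same for all such pairs, so $\mu(\theta)$ is affine on them. If the loss is not quadratic, the two cutoffs grow at different rates, and one direction of movement eventually stops.

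In this generality, part (b) says only that errors recur. Propositions 2–4 give stronger conclusions in special cases.

**Definition 2.** *A distribution $P$ has **tail center** $\xi\in[-\infty,\infty]$ if, as $y\to\infty$,*
$$P(s<z-y)=O(y^{-2})\,P(s>z+y)\quad\text{for every real }z<\xi,$$
$$P(s>z+y)=O(y^{-2})\,P(s<z-y)\quad\text{for every real }z>\xi.$$

**Proposition 2.** *Suppose that the loss is quadratic and that $P_{\theta^*}$ has tail center $\xi$. Suppose also that either $\delta=0$, or $c$ is small and $A''$ is bounded above and away from zero. Under any prior and rational rule, almost surely, $\limsup_t|m_t-\xi|\le\Delta$ if $\xi$ is finite, and $m_t\to\xi$ if $\xi$ is infinite.*

### 4.1 Example 1: Conservatism and Extremism

Let $\delta=0$ and let the loss be quadratic. If signals have density $f(s)\propto e^{\theta s-|s|^p}$ with $p>1$, then
$$\frac{f(z+y)}{f(z-y)}=\exp\big(2\theta y-2pz\,y^{p-1}(1+o(1))\big).$$
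Integrating over the tails gives three regimes.

- If $p>2$, then $\xi=0$ for every $\theta$. The long-run estimate is within $\Delta$ of zero, whatever the truth.
- If $p=2$, then $\xi=\theta/2$, which is the true mean.
- If $p<2$ and $\theta\ne0$, then $\xi=\pm\infty$, with the sign of $\theta$. The agent gets the direction right and exaggerates without bound.

A distribution that is bounded below and unbounded above has $\xi=+\infty$. So with Poisson or gamma signals, $m_t\to\infty$ for every $c>0$.

### 4.2 Example 2: Nearly Normal Signals

Let the loss be quadratic, and let $\nu(ds)=(1+\beta\cos s)e^{-s^2/2}ds$ with $0<\beta<1$. The density of $P_\theta$ is within constant factors of the $N(\theta,1)$ density, so its tail center is $\theta$. Its mean is
$$\mu(\theta)=\theta-\frac{\beta e^{-1/2}\sin\theta}{1+\beta e^{-1/2}\cos\theta}.$$
By Proposition 2, the long-run error vanishes with $c$ exactly when $\theta^*$ is a multiple of $\pi$. Thus arbitrarily small departures from normality leave a bias, and the exceptional set in Theorem 1(b) can be infinite.

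### 4.3 Persistent Errors and Other Payoffs

Even when no tail center exists, the errors of a myopic agent with quadratic loss are more than brief excursions. There are arbitrarily long horizons over which she is wrong nearly all of the time.

**Proposition 3.** *Let $\delta=0$, let the loss be quadratic, and suppose that signals are not normal. For each $\mu^*$ outside a discrete set there is $\varepsilon>0$ such that, for all small $c$ and any prior and rational rule,*
$$\liminf_{T\to\infty}\tfrac1T\,\#\{t\le T:|m_t-\mu^*|\le\varepsilon\}=0\qquad\text{almost surely.}$$

With normal signals and a loss that is not quadratic, the agent's stakes override her evidence. The proof of the next result shows that her estimate is pushed in the direction in which $G''$ increases.

**Proposition 4.** *Suppose that signals are normal, and let $J$ be a compact interval on which $G'''$ has no zero. There is $\bar c>0$ such that for every $c<\bar c$, true mean, prior, and rational rule, almost surely $m_t\notin J$ for all large $t$.*

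Finally, we return to the decision problem of KMP. The agent spreads a unit of wealth across outcomes and has log utility. She allocates according to her predictive distribution $Q_x=\int P_\theta\,p_x(\theta)d\theta$. When $\delta=0$, the decision value of a signal is the Kullback–Leibler divergence $\mathrm{KL}(Q_{x'}\|Q_x)$ (KMP, Proposition 1).

**Proposition 5.** *Consider this allocation problem with $\delta=0$ and the signals and priors of Section 2. If signals are normal with variance $\sigma^2$, the conclusion of Theorem 1(a) holds with $\Delta=\sigma\sqrt{2c}$. Otherwise, the conclusion of Theorem 1(b) holds.*

## 5 Conclusion

In the class of problems we study, the normal-quadratic model is the only one in which learning survives small processing costs at more than a discrete set of true means. Conclusions about learning drawn from that model can therefore fail in its closest neighbors. A single attention technology can produce accuracy, conservatism, or extremism, depending on the tails of the evidence.

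Our results concern one-parameter exponential families with conjugate priors, and we make no claim about other statistical models. They describe the long run at a fixed cost and give no rates. When the relevant outliers are very rare, the biases may take a long time to appear.

## A Proofs Omitted from the Main Text

### Proof of Proposition 1

If $\delta=0$, then $DV=D(m',m)$. This is strictly convex in $m'$ and minimized at $m$, and all three claims follow. Now let $\delta>0$, and write $\mu$ for $\mu(\theta)$.

*Step 1: Moments.* Let $v(x)=E_xA''(\theta)$. Since $p_x'=-n(\mu-m)p_x$, integration by parts over any compact interval containing $\theta(m)$ gives
$$n\int(\mu-m)^2p_x\le\int A''p_x,$$
because the boundary terms are nonpositive. Insert $A''\le K+2\kappa m^2+2\kappa(\mu-m)^2$ and let the interval grow to $\Theta$. Whenever $4\kappa\le n$, we obtain
$$E_x(\mu-m)^2\le v(x)/n,\qquad v(x)\le2K+4\kappa m^2.\tag{2}$$

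Let $\hat m_t$ be the posterior mean after internalizing all of the next $t$ signals. Then
$$E_x(\hat m_t-m)^2\le\frac{tv(x)+t^2v(x)/n}{(n+t)^2}\le\frac{tv(x)}{n^2}.$$
So the value of costless learning satisfies
$$\Phi(x):=\sum_{t\ge1}\delta^tE_xD(\hat m_t,m)\le\frac{\bar g\,\delta}{2(1-\delta)^2}\cdot\frac{v(x)}{n^2}.\tag{3}$$

*Step 2: Large signals.* The difference $D(\mu,m)-D(\mu,m_t)$ is affine in $\mu$. In expectations we may therefore replace $\mu$ by its conditional mean given the $t$ signals, and then drop the nonpositive second term. Doing so under $p_x$ and under $p_{x'}$ gives
$$0\le E_x\Gamma_\theta(x)\le\Phi(x)-c\,E_x\sum_t\delta^tI_t,\tag{4}$$
$$E_{x'}\Gamma_\theta(x)\le\frac{\delta}{1-\delta}D(m',m)+\Phi(x').$$
Since $E_{x'}\Gamma_\theta(x')\ge0$, it follows that
$$DV(x,s)\ge D(m',m)-\Phi(x').\tag{5}$$
We have $D(m',m)\ge\underline g(m'-m)^2/2$, and $\kappa$ in (2) can be taken arbitrarily small. This proves (i).

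*Step 3: Future updates are rare.* Fix $J$. Choose $\rho>0$ and $\bar V$ so that the closed $13\rho$-neighborhood of $\theta(J)$ lies in $\Theta$, the bound $A''\le\bar V$ holds on it, and $\delta e^{72\rho^2\bar V}<1$. Choose $\zeta>0$ so that $m\in J$ and $|m'-m|\le\zeta$ imply $m'\in M$ and $|\theta(m')-\theta(m)|\le\rho$. Put $c_J=\underline g\zeta^2/4$, so that $\Delta_\pm<\zeta$.

Fix $c<c_J$. The bounds below are uniform over $m\in J$, signals, and conjectures.

Let $H_t$ be the event that the plan at $x$ updates at least once in its first $t$ periods. By (2)–(4),
$$E_x\sum_t\delta^tP_\theta(H_t)=O(n^{-2}).$$
The density $p_x$ has logarithmic second derivative $-nA''$. It therefore puts exponentially small mass farther than $\rho$ from its mode $\theta(m)$. Hence some $\theta_0$ within $\rho$ of $\theta(m)$ satisfies $\sum_t\delta^tP_{\theta_0}(H_t)=O(n^{-2})$.

Take any $\theta$ within $2\rho$ of $\theta(m)$, and let $u=\theta-\theta_0$. Under $P_{\theta_0}$, the one-period likelihood ratio $dP_\theta/dP_{\theta_0}$ has fourth moment
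$$e^{A(\theta_0+4u)-4A(\theta_0+u)+3A(\theta_0)}\le e^{8u^2\bar V}\le\Lambda:=e^{72\rho^2\bar V}.$$
Hölder's inequality gives $P_\theta(H_t)\le P_{\theta_0}(H_t)^{3/4}\Lambda^{t/4}$. Applying it again to the sum,
$$\sum_t\delta^tP_\theta(H_t)\le\Big(\sum_t\delta^tP_{\theta_0}(H_t)\Big)^{3/4}\Big(\sum_t\delta^t\Lambda^t\Big)^{1/4}=O(n^{-3/2}).$$

Now suppose that $|m'-m|\le\zeta$. Then $p_{x'}$ puts exponentially small mass on all other $\theta$. Writing $\pi_t=E_{x'}P_\theta(H_t)$, we conclude that
$$\sum_t\delta^t\pi_t=O(n^{-3/2}).\tag{6}$$

*Step 4: The cutoffs.* Still assume $|m'-m|\le\zeta$. Let $Z_t=\sum_{i\le t}|s_i-m|$, where the sum is over future signals. Under any plan, $|m_t-m|\le Z_t/n$, and so
$$|D(\mu,m)-D(\mu,m_t)|\le\bar g\,\frac{Z_t}{n}\Big(|\mu-m'|+\zeta+\frac{Z_t}{n}\Big)\mathbf 1_{H_t}.$$
By (2), $E_{x'}Z_t^2=O(t^2)$ and $E_{x'}(\mu-m')^2=O(1/n)$. The Cauchy–Schwarz inequality and (6) then give
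$$|E_{x'}\Gamma_\theta(x)|\le C\sum_t\delta^t\Big(\frac{t^2}{n^{3/2}}+\frac{t\sqrt{\pi_t}}{n}+\pi_t\Big)=O(n^{-3/2}).$$
Also $0\le E_{x'}\Gamma_\theta(x')=O(n^{-2})$, by (3) and (4). Hence
$$DV=\frac{D(m',m)}{1-\delta}+O(n^{-3/2}).$$

The slope of $D(\cdot,m)$ is bounded away from zero near $m\pm\Delta_\pm(m)$. So the cutoffs are correct to $O(n^{-3/2})$ in terms of $m'$, and to $O(n^{-1/2})$ in terms of $s$. If instead $|m'-m|>\zeta$, then (2), (3), and (5) give $DV>c$ for all large $n$. This proves (ii).

If $A''$ is bounded above and away from zero, then $\Theta=M=\mathbb R$ and $v$ is bounded. No constant above then depends on $m$, which proves (iii). $\square$

### Conventions

From now on, $P$ denotes the true signal distribution. By Proposition 1(i) and unboundedness of the support, the agent updates infinitely often almost surely.

The subscript $k$ counts updates, so $n_k=n_0+k$, and we write $r_k$ for $r_{n_k}$. The sequence $(m_k)$ has the same limit points as $(m_t)$. Given the current belief, the next internalized signal falls in a set $S$ with probability at most
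$$P(S)/P(S'),\tag{7}$$
where $S'$ is any set of signals that are internalized for sure.

### Proof of Theorem 1

*Part (a).* Let $P=N(\mu^*,\sigma^2)$ and $z<\mu^*$. Comparing densities gives
$$P(s<z-y)\le e^{-2(\mu^*-z)y/\sigma^2}P(s>z+y),$$
and symmetrically for $z>\mu^*$. So the tail center is $\mu^*$. The upper bound follows from Proposition 2, whose proof does not use this theorem. The lower bound holds because every update moves the estimate by at least $\Delta-o(1)$.

*Part (b).* Call $\mu\in M$ **learnable** if, for all $\varepsilon,c_0>0$, some cost $c<c_0$, prior, and rational rule give $\limsup_t|m_t-\mu|<\varepsilon$ with positive probability when $\mu^*=\mu$. The conclusion of (b) holds at every mean that is not learnable. So we must show that the learnable means form a discrete set.

For $P=P_{\theta(\mu)}$, define the two tails
$$U(y)=P(s>\mu+y),\qquad L(y)=P(s<\mu-y).$$

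**Lemma 1.** *Let $\mu$ be learnable, let $J=[\mu-\varepsilon,\mu+\varepsilon]\subset M$, and let $c_0>0$. There are $c<c_0$ and a belief path with $m_k\in J$ for all large $k$ that has the following property. Let $\underline\Delta$ be the minimum of $\Delta_+$ and $\Delta_-$ over $J$, and let $w=\lfloor4\varepsilon/\underline\Delta\rfloor+1$. Among any $w$ consecutive large indices, one satisfies*
$$P(s>b_k-r_k)>k^{-2}P(s<a_k-r_k),\tag{8}$$
*and one satisfies*
$$P(s<a_k+r_k)>k^{-2}P(s>b_k+r_k).\tag{9}$$
*In particular, $U$ and $L$ are everywhere positive.*

*Proof.* Take $c<\min\{c_0,c_J\}$, a prior, and a rule as in the definition of learnability. The event that the move from $m_k$ is upward, although its conditional probability of being upward was at most $k^{-2}$, has probability at most $k^{-2}$. By Borel–Cantelli, almost surely this happens only finitely often. The same holds for downward moves.

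Fix a path on which both statements hold and $m_k\in J$ eventually. By Proposition 1(ii), late upward moves satisfy (8) and late downward moves satisfy (9). Each late move has size at least $\underline\Delta/2$, so $w$ consecutive moves in one direction would leave $J$. Positivity follows because $b_k\to\infty$ and $a_k\to-\infty$. $\square$

Say that $\mu$ is **balanced** if, for every $\eta>0$ and all large $y$,
$$L(y)\le y^3U(y-\eta),\qquad U(y)\le y^3L(y-\eta).\tag{10}$$

**Lemma 2.** *Let $\mu$ be learnable. For every $\lambda\in(0,1)$ and all large $y$,*
$$L(y)\le y^3U(\lambda y),\qquad U(y)\le y^3L(\lambda y).\tag{11}$$
*If the loss is quadratic, then $\mu$ is balanced.*

*Proof.* As $c\to0$, we have $\Delta_\pm(m)\sim\sqrt{2(1-\delta)c/G''(m)}$, locally uniformly in $m$. So we can choose $\varepsilon$ and $c_0$ in Lemma 1 such that $\underline\Delta\ge\lambda^{1/3}\bar\Delta$, where $\bar\Delta$ is the maximum of $\Delta_+$ and $\Delta_-$ over $J$.

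Given a large $y$, consider the last $w$ indices with $(n_k+1)\bar\Delta\le\lambda^{1/3}y$. Each of them has $k=O(y)$. Moreover, both $b_k-\mu$ and $\mu-a_k$ lie between $\lambda^{2/3}y-O(1)$ and $\lambda^{1/3}y+O(1)$. Since $r_k=o(y)$, inequalities (8) and (9) give (11).

Under quadratic loss, take $\varepsilon\le\eta/9$ and $c_0$ so small that $\Delta\le\varepsilon$. Then $w\Delta\le5\varepsilon$. Consider the last $w$ indices with $(n_k+1)\Delta\le y-2\varepsilon$. For these, both $b_k-\mu$ and $\mu-a_k$ lie in $[y-8\varepsilon,\,y-\varepsilon]$. Since $r_k\le\varepsilon$ eventually, (8) and (9) give (10). $\square$

Write $f\lesssim g$ if $f(y)\le y^Cg(y)$ for some $C$ and all large $y$. Given two means $\mu_1<\mu_2$, put $h=\mu_2-\mu_1$ and $d=\theta(\mu_2)-\theta(\mu_1)$, and index distributions and tails accordingly. Since $dP_1/dP_2$ is proportional to $e^{-ds}$,
$$U_1(y)\lesssim e^{-dy}U_2(y-h),\qquad L_2(y)\lesssim e^{-dy}L_1(y-h).\tag{12}$$

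**Lemma 3.** *If the set of balanced means is not discrete, then the family is normal.*

*Proof.* Let $\mu_1<\mu_2$ be balanced, and let $0<\eta<h$. The support is unbounded on one side, so (10) makes all four tails positive. Alternating (10) and (12),
$$U_2(y)\lesssim L_2(y-\eta)\lesssim e^{-dy}L_1(y-h-\eta)\lesssim e^{-dy}U_1(y-h-2\eta)\lesssim e^{-2dy}U_2(y-2h-2\eta).\tag{13}$$
Symmetrically, $L_1(y)\lesssim e^{-2dy}L_1(y-2h-2\eta)$.

Consequently, for large $y$, at least half of the mass in each of the tails $U_2(y)$ and $L_1(y)$ lies within $2h+2\eta$ of that tail's endpoint. On an interval of this length, the likelihood ratio varies by a bounded factor. Hence both inequalities in (12) also hold in reverse.

We can therefore run the chain in the other direction:
$$U_2(y)\gtrsim L_2(y+\eta)\gtrsim e^{-dy}L_1(y-h+\eta)\gtrsim e^{-dy}U_1(y-h+2\eta)\gtrsim e^{-2dy}U_2(y-2h+2\eta).\tag{14}$$
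Take logarithms, and iterate (13) and (14) until the argument reaches a fixed bounded range. This takes $O(y)$ steps, each with error $O(\log y)$. Thus
$$\frac{d}{2h+2\eta}\le\liminf_{y\to\infty}\frac{-\log U_2(y)}{y^2}\le\limsup_{y\to\infty}\frac{-\log U_2(y)}{y^2}\le\frac{d}{2h-2\eta}.$$
Letting $\eta\to0$ shows that $-y^{-2}\log U_2(y)\to d/(2h)$. By (12) and its reverse, $U_1$ has the same limit.

This limit depends on only one distribution. So the chords joining a given balanced point $(\mu,\theta(\mu))$ to all other balanced points have the same slope, and the balanced points are collinear. If they accumulate in $M$, the analytic function $A'$ is affine. Then $A$ is quadratic, and every $P_\theta$ is normal. $\square$

Under quadratic loss, Lemmas 2 and 3 prove (b).

It remains to treat a loss that is not quadratic. Then $G'''$ is analytic and not identically zero, so its zeros form a discrete set. It suffices to show that, if there are at least two learnable means, each of them is a zero of $G'''$.

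Let $\mu_1<\mu_2$ be learnable, and let $\lambda\in(0,1)$. By (11) and (12),
$$U_1(y)\lesssim e^{-dy}U_2(\lambda y),\quad U_2(y)\lesssim L_2(\lambda y),\quad L_2(y)\lesssim e^{-dy}L_1(\lambda y),\quad L_1(y)\lesssim U_1(\lambda y).$$
Start at any of the four tails, go once around this cycle, and then apply (11) once more. Renaming $\lambda^5$ as $\lambda$, we obtain the following at each of the two means. For every $\lambda\in(0,1)$ there is $\gamma>0$ such that
$$U(y)\lesssim e^{-\gamma y}L(\lambda y),\qquad L(y)\lesssim e^{-\gamma y}U(\lambda y).\tag{15}$$

Suppose that $G'''(\mu)<0$ at one of these means. We have
$$D(m+u,m)-D(m-u,m)=\int_0^u(u-q)\big[G''(m+q)-G''(m-q)\big]dq.\tag{16}$$
So for small $\varepsilon$ and $c_0$ in Lemma 1, $\Delta_-<\Delta_+$ throughout $J$. By compactness, $\Delta_-\le\lambda^2\Delta_+$ on $J$ for some $\lambda<1$.

Put $y_k=b_k-r_k-\mu$, which is of order $k$. For large $k$ we have $\mu-a_k+r_k\le\lambda y_k$. Then (8) gives $U(y_k)>k^{-2}L(\lambda y_k)$ infinitely often, contradicting (15). The case $G'''(\mu)>0$ is symmetric, using (9). $\square$

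### Proof of Proposition 2

We use only two facts. The agent updates infinitely often. And there are $R_n$ with $R_n/n\to\Delta$ such that, for large $n$, she internalizes $s$ if $|s-m|\ge R_n+r_n$ and discards it if $|s-m|\le R_n-r_n$.

Suppose that $\xi>-\infty$. Fix real numbers $z<z'<\xi$ and $\eta>0$, and let $n$ be large.

If $m\le z$, a downward move requires $s<z'-y$, where $y=z'-m+R_n-r_n\ge R_n$. Every signal above $z'+y$ is internalized, since $z'+y\ge m+R_n+r_n$. By (7) and Definition 2, the next move is downward with probability $O(n^{-2})$.

If $m>z$, a move that lands below $z-\Delta-\eta$ requires $s<z-y$, where
$$y=(n+1)(\Delta+\eta)+n(m-z).$$
Again $z+y\ge m+R_n+r_n$, so such a move has probability $O(n^{-2})$.

Both bounds are uniform in $m$. By Borel–Cantelli, almost surely the following holds from some point on. Every move from $m\le z$ goes up by at least $\Delta/2$, and no move from $m>z$ lands below $z-\Delta-\eta$. Hence $\liminf_k m_k\ge z-\Delta-\eta$.

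Now let $z\uparrow\xi$ and $\eta\downarrow0$ along sequences. The upper bound, for $\xi<\infty$, is symmetric. $\square$

### Proof of Proposition 3

By Lemma 3, it suffices to treat a true mean $\mu$ that is not balanced. By symmetry, assume that there are $\eta>0$ and arbitrarily large $y$ with
$$q:=L(y)>y^3U(y-\eta).$$
Let $\varepsilon=\eta/4$, and take $c$ small enough that $\Delta<\eta/4$. For such a $y$, set $T=\lceil y^2/q\rceil$.

With probability at least $1-2/y$, none of the first $T$ signals exceeds $\mu+y-\eta$. On this event, (1) gives $b_t\le\mu+y-\eta+2\Delta$ for all $t\le T$, provided $y$ is large. If in addition $|m_t-\mu|\le\varepsilon$, then
$$(n_t+1)\Delta=b_t-m_t<y,\qquad a_t=2m_t-b_t>\mu-y.$$

At any belief satisfying these two inequalities, the agent updates with probability at least $q$ per period. She can visit at most $y/\Delta+1$ such beliefs, because $n$ rises with each update. So the expected number of periods spent at them is at most $(y/\Delta+1)/q=O(T/y)$.

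By Markov's inequality, the fraction of periods $t\le T$ with $|m_t-\mu|\le\varepsilon$ exceeds $y^{-1/2}$ with probability $O(y^{-1/2})$. Choose such values $y_j\ge j^4$ and apply Borel–Cantelli. $\square$

### Proof of Proposition 4

Let $J=[u,v]$. By symmetry, assume that $G'''>0$ on $J$. Choose $\ell>0$ such that $G'''>0$ on $[u-\ell,v+3\ell]$, and put $J'=[u,v+2\ell]$. Take $c<c_{J'}$ small enough that $\Delta_\pm<\ell$ on $J'$ and $D(v+\ell,v+2\ell)>2c$.

By (16) and compactness, $\Delta_--\Delta_+$ is positive and bounded away from zero on $J'$. By (7), a move from $m\in J'$ is downward with probability at most
$$\frac{P(s<a+r_n)}{P(s>b+r_n)}=\exp\Big(-\frac{n^2}{2\sigma^2}\big(\Delta_-(m)^2-\Delta_+(m)^2\big)+O(n)\Big).$$

Now let $m>v+2\ell$. If $m'\le v+\ell$, then $D(m',m)\ge D(v+\ell,v+2\ell)>2c$. For large $n$, every such signal is internalized. This is immediate if $\delta=0$, and it follows from (3) and (5) otherwise.

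These signals are the ones with $s\le y:=(n+1)(v+\ell)-nm$, and $y<\mu^*$ for large $n$. Landing at or below $v$ requires $s\le y-(n+1)\ell$. By (7), this has probability at most $e^{-(n+1)^2\ell^2/(2\sigma^2)}$.

Both bounds are summable. So almost surely, from some point on, moves from $J'$ go up by at least a fixed amount, and moves from above $J'$ land above $v$. If the estimate is in $J$ after that point, it rises past $v$ and never returns to $J$. $\square$

### Proof of Proposition 5

First, the agent updates infinitely often. Say that the support is unbounded above. As $s\to\infty$, the posterior $p_{x'}$ concentrates near $\sup\Theta$.

As $\theta\uparrow\sup\Theta$, we have $P_\theta(\omega\le y)\to0$ for every $y$. If $\sup\Theta=\infty$, this follows from unboundedness of the support. Otherwise it follows from $A(\theta)\to\infty$, which holds because $\Theta$ is open. Thus $Q_{x'}(\omega>y)\to1$. Since
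$$\mathrm{KL}(Q_{x'}\|Q_x)\ge-Q_{x'}(\omega>y)\log Q_x(\omega>y)-\log2,$$
taking $y$ large shows that all sufficiently large signals are internalized.

If signals are normal, then $Q_x=N(m,\sigma^2(1+1/n))$. The decision value is
$$\frac{(m'-m)^2}{2\sigma^2(1+1/n)}$$
plus a term that depends only on $n$ and tends to zero. The cutoffs are therefore $m\pm R_n$, with $R_n/n\to\sigma\sqrt{2c}$. The proofs of Proposition 2 and Theorem 1(a) apply.

Otherwise, let $G(m)=m\theta(m)-A(\theta(m))$. Then $G''=1/A''(\theta(m))$ is analytic and nonconstant, and $D(m',m)=\mathrm{KL}(P_{\theta(m')}\|P_{\theta(m)})$. For a loss that is not quadratic, the proof of Theorem 1(b) used Proposition 1(ii) only with $r_n=o(n)$. So it suffices to establish that weaker version here.

*Upper bound on the decision value.* Let $\varphi(\theta)=A(\theta)-m\theta+G(m)\ge0$, so that $p_x\propto e^{-n\varphi}$. We have the identity
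$$(\theta-\theta(m))\varphi'(\theta)=\varphi(\theta)+D(\mu(\theta),m).$$
Integration by parts, as in Step 1 of the proof of Proposition 1, bounds the expectation of the left side by $1/n$. Hence $E_x\varphi\le1/n$ and $E_xG(\mu(\theta))\le G(m)+1/n$. Since $\varphi$ is convex with unique zero $\theta(m)$, also $E_x\theta\to\theta(m)$.

Joint convexity of the divergence now gives
$$\mathrm{KL}(Q_{x'}\|Q_x)\le E_{x'}G(\mu(\theta))-m'E_x\theta+E_xA(\theta)\le D(m',m)+o(1),$$
uniformly for $m$ and $m'$ in compact subsets of $M$. So, for any $\eta>0$ and large $n$, signals with $-\Delta_-(m)+\eta\le m'-m\le\Delta_+(m)-\eta$ are discarded.

*Lower bound on the decision value.* Let $m''=m+\Delta_+(m)+\eta$, with $\eta$ small enough that $m''\in M$ for all $m\in J$. Let $f(\omega)$ be $(\theta(m'')-\theta(m))\,\omega$, truncated at $\pm N$. The variational inequality for relative entropy gives
$$\mathrm{KL}(Q_{x'}\|Q_x)\ge\int f\,dQ_{x'}-\log\int e^f\,dQ_x.$$
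The right side is nondecreasing in $m'$, because $p_{x'}$ and $P_\theta$ both have monotone likelihood ratios.

At $m'=m''$, let $n\to\infty$ and then $N\to\infty$. The right side converges to $D(m'',m)>c$, uniformly over $m\in J$. Thus, for large $n$, every signal with $m'\ge m''$ is internalized. The argument for low signals is symmetric.

Since $\eta$ can be taken arbitrarily small, Proposition 1(ii) holds with $r_n=o(n)$. $\square$
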